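\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sG}{\mathsf G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\widehat\delta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[Token complexity of certified self-consistency]{The Token Complexity of Certified LLM Self-Consistency:\\ A Gittins Index Formula and a Square-Root Law}
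\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Certificates for LLM self-consistency are analyzed in terms of completed responses, but computation is spent in tokens, and a response can be abandoned at any point. Abandoning responses biases the vote when their length or content is related to their answer. We determine how many tokens are needed to certify the modal answer at error level $\eps$, with no assumption on this relation and no knowledge of the answer set. For every response distribution with a unique mode, the optimal expected cost is $(1+o(1))\Gamma^{-1}\log(1/\eps)$ for a rate $\Gamma$ that we identify. The lower bound allows arbitrary pausing and resuming, and a single procedure that never resumes attains it. We express $\Gamma$, up to an explicit remainder, through a Gittins index that measures how much variance of the vote is resolved per token. We also prove finite-sample bounds. In particular, a tuning-free random deadline replaces the mean response length $\EE\Lambda$ by $(\EE\sqrt\Lambda)^2$, and there is a corresponding lower bound for every length distribution.
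\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
Self-consistency \cite{wang} samples several reasoning traces, or \emph{rollouts}, from a large language model (LLM) and returns the most frequent answer. Sequential tests can turn this vote into a certificate that the returned answer is the mode of the model's answer distribution \cite{mmc,cite}. The CITE procedure of Ota et al.\ \cite{cite} does so for a prespecified target and an unknown, countable answer set. If the mode leads by $\delta$, it uses about $\delta^{-2}\log(1/\eps)$ rollouts, which is necessary when the modal probability is bounded below.

This accounting treats a rollout as indivisible. In practice rollouts differ greatly in length, and their answers often become predictable before they end. Several methods therefore terminate rollouts that are long or have low confidence \cite{hassid,deepconf}. Such \emph{pruning} changes the distribution of the surviving answers. If one answer takes longer to reach than another, a certificate computed from the survivors can be wrong with probability close to one. Conversely, a lower bound on the number of rollouts does not say how many of them must be finished.

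This leaves the question of cost open: \emph{how many tokens does a valid certificate require, and which rollouts should be abandoned?}

\subsection{This Study}
We allow a procedure to observe rollouts token by token and to pause, resume or abandon them. It must control its error under every joint distribution of intermediate signals, length and answer. Write $\Lambda$ for the length of a rollout. The contributions are the following.
\begin{itemize}
\item \textbf{Exact token complexity.} We identify the largest achievable evidence per token, $\Gamma$. One procedure attains it as $\eps\to0$ for every distribution, without moment assumptions or a prespecified target (Theorem~\ref{thm:exact}).
\item \textbf{Index formula.} For a quantity $\sG$ computed from Gittins indices,
\[
\bigl|\Gamma^{-1/2}-\sqrt2\,\sG\bigr|\le7\sqrt{\EE\Lambda/\delta}
\]
for every distribution with finite mean length (Theorem~\ref{thm:index}). Since $\sG$ scales as $1/\delta$, this gives the sharp constant in close races. The proof gives a pruning rule that achieves it.
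\item \textbf{Square-root law.} A fixed random deadline certifies with $(\EE\sqrt\Lambda)^2\delta^{-2}\log(1/\eps)$ tokens, up to a constant and an iterated logarithm. Every deterministic length cap can be polynomially worse (Theorem~\ref{thm:sqrt}).
\item \textbf{Finite-sample adaptation.} When only lengths and answers are observed, the optimal constant is approached with an explicit remainder that does not involve the number of categories (Theorem~\ref{thm:finite}).
\end{itemize}

\section{Problem Formulation}

\subsection{Setup and Observation}
Let $\cA$ be a countable set of at least two answers, and let $\cY$ be a disjoint countable set of signals. Each token reveals one symbol. The last token reveals the answer, and each earlier token reveals a signal, which may be the token itself or a summary such as a rounded confidence score. If $|\cY|=1$, we speak of the \emph{length-only model}.

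Let $\cU$ be the set of finite strings over $\cY$, called \emph{prefixes}, including the empty string $\varnothing$. The set of rollouts is $\Omega=\{ua:u\in\cU,\ a\in\cA\}$. The rollout $\omega=ua$ has answer $X=a$ and length $\Lambda=|u|+1$, and $u_t$ denotes its first $t$ symbols.

\begin{assumption}
Rollouts are i.i.d.\ from an unknown distribution $P$ on $\Omega$.
\end{assumption}

Write $P(o)$ for the probability that a rollout begins with the string $o$, and $P(\cdot\mid u)$ for the law of the symbol following $u$. Let $p_a=P(X=a)$. When $P$ has a unique mode $r$, set $\delta_a=p_r-p_a$ and $\delta=\inf_{a\ne r}\delta_a>0$.

\subsection{Statistical Testing}
Throughout, $\eps\in(0,1/4]$ and $L=\log(1/\eps)$. The letter $C$ denotes universal constants, and a subscript indicates what a constant may depend on.

\begin{definition}[Certifier]
At each step, a certifier generates one symbol of a new rollout or of an unfinished one. Its choice may depend on the past and on independent randomness. It stops after $\tau\le\infty$ steps and, if $\tau<\infty$, outputs $\widehat r$. It has \emph{level} $\eps$ if
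\[
\PP_P(\tau<\infty,\ \widehat r\text{ is not the unique mode of }P)\le\eps\qquad\text{for every }P.
\]
\end{definition}

Thus $\tau$ counts tokens. The fixed-target problem of \cite{cite} is the case of a constant output $\widehat r=r$. Its null hypothesis is
\[
H_{0,r}=\{Q:\ q_r\le q_a\text{ for some }a\ne r\},
\]
where $Q$ now ranges over distributions on $\Omega$. In particular, signals are not trusted: a prefix that predicts one answer under $P$ may lead to another under $Q$.

\section{Certification with Pruned Rollouts}\label{sec:method}

The procedures are built from three components: randomized pruning, bets that remain valid after pruning, and a weighted vote that needs no knowledge of $P$.

\subsection{Component (i): Randomized Pruning}
An \emph{allocation} is a function $\rho:\cU\to[0,\infty)$ with $\rho(uy)\le\rho(u)$ for all $u\in\cU$ and $y\in\cY$. Its cost and its information against $Q$ are
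\[
c(\rho)=\sum_{u\in\cU}P(u)\rho(u),\qquad
K_\rho(Q)=\sum_{u\in\cU}P(u)\rho(u)\,\KL\bigl(P(\cdot\mid u)\,\|\,Q(\cdot\mid u)\bigr).
\]
Conditional laws at prefixes of probability zero are arbitrary; they do not affect $K_\rho$.

A \emph{pruning rule} is an allocation $\pi$ with $\pi(\varnothing)=1$. To run it, draw $U$ uniformly from $(0,1)$ and continue from a prefix $u$ exactly when $U<\pi(u)$. The final string $O\in\cU\cup\Omega$ is the \emph{outcome}, and $P_\pi$ is its law. The expected number of tokens is $c(\pi)$. The continuation probabilities do not depend on $P$, so the chain rule gives
\begin{equation}\label{eq:chain}
\KL(P_\pi\|Q_\pi)=K_\pi(Q).
\end{equation}

\subsection{Component (ii): Pairwise Bets}
A \emph{bet} on a target $r$ against $a$ is a nonnegative function $B_a$ of the outcome such that $\EE_{Q_\pi}B_a\le1$ whenever $q_r\le q_a$. CITE uses $1+\lambda Z_a$, where $Z_a=\ind\{X=r\}-\ind\{X=a\}$.

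To extend this bet to pruned rollouts, take any \emph{forecast} $f:\cU\cup\Omega\to[-1,1]$ that equals $Z_a$ on $\Omega$. Form the augmented inverse-probability estimate \cite{rr}
\[
\widehat Z_a=f(\varnothing)+\sum_{t<|O|}\frac{f(u_{t+1})-f(u_t)}{\pi(u_t)}.
\]

\begin{proposition}\label{prop:bet}
If $\pi\ge\pi_{\min}>0$, then $\EE[\widehat Z_a\mid\omega]=Z_a$ and $|\widehat Z_a|\le2/\pi_{\min}$. Hence $1+\lambda\widehat Z_a$ is a bet for $0\le\lambda\le\pi_{\min}/2$. Moreover, with $1/\pi(u_{-1})=0$,
\begin{equation}\label{eq:mse}
\EE\bigl(\widehat Z_a-f(\varnothing)\bigr)^2
=\EE\sum_{t<\Lambda}\Bigl(\frac1{\pi(u_t)}-\frac1{\pi(u_{t-1})}\Bigr)\bigl(Z_a-f(u_t)\bigr)^2.
\end{equation}
\end{proposition}

\subsection{Component (iii): Square-Root Votes}
A \emph{voting stage} has an integer cap $m\ge1$ and a confidence parameter $b\ge1$. Each rollout receives the deadline $\min\{m,\lfloor U^{-2}\rfloor\}$, so its $t$-th symbol is permitted with probability $t^{-1/2}$ for $t\le m$.

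A rollout that finishes gives $\sqrt\Lambda$ votes to its answer. One that generates $m$ symbols without finishing gives $\sqrt m$ votes to an extra category $\bot$. Other rollouts give no votes. The stage ends with the first rollout that brings its token count to at least $bm$. Let $n$ be the number of rollouts and $S(\cdot)$ the vote totals, and define
\[
\psi(m)=\EE\sqrt{\min\{\Lambda/m,1\}}.
\]

\begin{proposition}\label{prop:stage}
There is an event of probability at least $1-2e^{-b/2}$ on which $n\ge b\sqrt m/(8\psi(m))$ and the following holds. Let $Y$ be a fixed Hilbert-space-valued function of the outcome whose norm is at most the number of votes cast. Then, outside a further event of probability at most $2e^{-b}$,
\[
\Bigl\|\sum_{i\le n}(Y_i-\EE Y)\Bigr\|\le4b\sqrt m.
\]
\end{proposition}

\subsection{Stopping Rules}
All stages and phases below use fresh rollouts.

\begin{definition}[Square-root rule]
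For $j=1,2,\dots$, run a voting stage with $m=2^{j-1}$ and $b=2\log(8j^2/\eps)$. Stop and output the leading answer $\widehat r$ if
\[
S(\widehat r)-\max_{a\in\cA\setminus\{\widehat r\}}S(a)-S(\bot)>7b\sqrt m.
\]
\end{definition}

The next rule learns how to prune. Let $F\subset\cU\cup\Omega$ be finite and closed under taking prefixes. A \emph{design on $F$} consists of a target that occurs in $F$, a pruning rule $\pi$ that vanishes outside $F$, and positive bets $B_a$ against all other answers. Each bet must be constant on outcomes outside $F$, and all answers that do not occur in $F$ share one bet. The \emph{rate} of the design is $\min_a\EE_{P_\pi}[\log B_a]/c(\pi)$. It depends on $P$ only through $(P(o))_{o\in F}$.

\begin{definition}[Learned rule]
Let $k=\lceil L^{1/12}\rceil+1$.
\begin{enumerate}
\item Run $k^{10}$ pilot rollouts for at most $k$ symbols each. Let $F$ consist of the strings that begin at least a fraction $1/k$ of them.
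\item Among designs on $F$ with bets in $[1/k,k]$, choose one that maximizes, within $1/k$, the rate computed from the pilot frequencies.
\item Run that design for at most $L^2$ rollouts. Output its target once $\min_a\prod_iB_a(O_i)\ge2/\eps$.
\item If there is no design or no output, run the square-root rule at level $\eps/2$.
\end{enumerate}
\end{definition}

A third procedure, the \emph{deadline rule}, is for the length-only model. It uses voting stages to choose the pruning rule and forecasts in Proposition~\ref{prop:bet}, and is specified in Appendix~\ref{app:finite}.

\section{Theoretical Guarantees}

We state error control first, then the optimal cost and its evaluation, and finally the finite-sample bounds. Proofs are in the appendices.

\subsection{Main Theorems}
\begin{theorem}[Error control]\label{thm:valid}
The square-root, learned and deadline rules have level $\eps$.
\end{theorem}

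From now on $P$ has a unique mode $r$. Define
\[
\Gamma=\Gamma(P)=\sup_{\rho:\ 0<c(\rho)<\infty}\ \inf_{Q\in H_{0,r}}\frac{K_\rho(Q)}{c(\rho)},
\]
and let $\kl$ denote the divergence between Bernoulli laws. Note that $\kl(1-\eps,\eps)\ge L/3$ and $\kl(1-\eps,\eps)\sim L$ as $\eps\to0$.

\begin{theorem}[Exact token complexity]\label{thm:exact}
For every such $P$, we have $0<\Gamma<\infty$ and the following hold.
\begin{enumerate}
\item[(a)] Every level-$\eps$ certifier has $\EE_P\tau\ge\kl(1-\eps,\eps)/\Gamma$. If its target is fixed at $r$, then $\EE_P\tau\ge L/\Gamma$.
\item[(b)] The learned rule satisfies $\EE_P\tau/L\to1/\Gamma$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

In particular, storing paused rollouts gives no first-order saving.

To evaluate $\Gamma$, consider prefixes with $P(u)>0$ and let $M_a(o)$ be the mean of $Z_a$ given that the rollout begins with $o$. The variance resolved by the token after $u$ is
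\[
v_a(u)=\sum_{y\in\cY\cup\cA}P(y\mid u)\bigl(M_a(uy)-M_a(u)\bigr)^2.
\]
By orthogonality of martingale increments, $\sum_uP(u)v_a(u)=\Var(Z_a)\le1$.

\begin{definition}[Index functional]
Let $R\ge0$ be a reward on prefixes with $\sum_uP(u)R(u)<\infty$. Its \emph{Gittins index} at $u$ is
\[
\iota(u)=\sup_T\frac{\sum_{w\in T}P(w)R(w)}{\sum_{w\in T}P(w)},
\]
where $T$ ranges over finite subtrees of $\cU$ rooted at $u$. This is the best ratio of expected reward to expected tokens over stopping rules started at $u$. Let $\gamma(u)$ be the minimum of $\iota$ along the path from $\varnothing$ to $u$, and set
\[
G(R)=\sum_uP(u)\sqrt{\gamma(u)},\qquad
\sG=\sup_\alpha G\Bigl(\sum_{a\ne r}\alpha_a\frac{v_a}{\delta_a^2}\Bigr),
\]
where $\alpha$ ranges over probability vectors on $\cA\setminus\{r\}$.
\end{definition}

\begin{theorem}[Index formula]\label{thm:index}
If $\EE\Lambda<\infty$, then
\[
\bigl|\Gamma^{-1/2}-\sqrt2\,\sG\bigr|\le7\sqrt{\EE\Lambda/\delta}.
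\]
\end{theorem}

\begin{remark}[Which rollouts to abandon]
Suppose that only two answers have positive probability, and drop the subscript $a$. Then $\sG=G(v)/\delta$, and the leading term of the optimal cost is
\[
\frac{2L}{\delta^2}\Bigl(\EE\sum_{t<\Lambda}\sqrt{\gamma(u_t)}\Bigr)^2.
\]
The proof achieves this with survival probabilities proportional to $\sqrt{\gamma(u)}$ plus a constant floor. A rollout is therefore pruned when its answer has become predictable or too expensive to resolve. The floor guards against misleading signals.

Completing every rollout gives the leading term $2L\,\EE\Lambda\,\Var(Z)/\delta^2$. Lemma~\ref{lem:index} gives $\sum_uP(u)\gamma(u)=\Var(Z)$, so $G(v)^2\le\EE\Lambda\,\Var(Z)$, with equality exactly when $\iota(\varnothing)=\Var(Z)/\EE\Lambda$. Hence pruning lowers the leading term if and only if some stopping rule resolves more variance per token than completion does. For example, if $\Lambda=\ell$ and the first symbol determines the answer, the saving tends to a factor $\ell$ as $\delta\to0$.
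\end{remark}

\subsection{Finite-Sample Bounds}
Let $m(\eta)=\min\{m\in\mathbb N:\psi(m)\le\eta\}$. This is finite for every length distribution, and $m(\eta)\le\lceil(\EE\sqrt\Lambda)^2/\eta^2\rceil$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
\leavevmode
\begin{enumerate}
\item[(a)] With $m_*=m(\delta/250)$, the square-root rule satisfies $\EE_P\tau\le Cm_*\{L+\log\log(4m_*)\}$.
\item[(b)] Suppose that $X$ takes two values, is independent of the preceding symbols, and has gap $\delta<1/2$. Then every level-$\eps$ certifier has $\EE_P\tau\ge m(2\delta)L/3$.
\item[(c)] In the setting of (b), a level-$\eps$ certifier that runs each rollout until it ends or reaches one fixed cap, possibly infinite, has
\[
\EE_P\tau\ge\frac{L\,\EE\min\{\Lambda,\ell_\delta\}}{3\delta^2},\qquad
\ell_\delta=\min\{\ell:P(\Lambda>\ell)<\delta\}.
\]
\end{enumerate}
\end{theorem}

The length distribution in (b) is arbitrary. If $\EE\sqrt\Lambda<\infty$, then $m(\eta)\sim(\EE\sqrt\Lambda)^2/\eta^2$ as $\eta\to0$, so (a) and (b) agree in close races up to constants and the iterated logarithm. If $P(\Lambda>\ell)\asymp\ell^{-\beta}$ with $1/2<\beta<1$, the optimal coefficient of $L$ has order $\delta^{-2}$. With a fixed cap it has order at least $\delta^{-1-1/\beta}$, even if the cap is chosen knowing $P$.

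\begin{theorem}[Finite-sample adaptation]\label{thm:finite}
For every $\kappa>0$, the deadline rule has a tuning depending only on $\kappa$ with the following property. In the length-only model, for all $\eps$ and all $P$ with a unique mode and $\EE\Lambda<\infty$,
\[
\EE_P\tau\le(1+\kappa)\frac L\Gamma
+C_\kappa\Bigl\{\frac{\EE\Lambda}{\delta}L
+\Bigl(\frac{\EE\Lambda}\delta+\frac{s^2}{\delta^2}\Bigr)\log\frac{2Ls}\delta\Bigr\},
\qquad s=\EE\sqrt\Lambda.
\]
\end{theorem}

\section{Extension to Confidence-Weighted Voting}

Suppose that the last symbol is a pair $(X,W)$, where $W$ ranges over a countable subset of $[0,1]$ containing $1$. As in \cite{cite}, the aim is to certify the maximizer of $\mu_a=\EE[W\ind\{X=a\}]$. Replace $p_a$ by $\mu_a$, multiply $Z_a$ by $W$, and let a finished rollout cast $W\sqrt\Lambda$ votes.

The square-root and learned rules remain valid, and Theorems~\ref{thm:exact}, \ref{thm:index} and \ref{thm:sqrt}(a) hold with the same proofs. Those proofs use the bound $|Z_a|\le1$, the upper bound on the votes, symmetry among labels, and a one-symbol rollout with $Z_a=-1$. All four are still available, the last being $(a,1)$.

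\section{Conclusion}

Measured in tokens, the cost of a certificate depends on how quickly a rollout resolves uncertainty about its answer. A Gittins index describes this dependence, and randomized pruning attains the optimal cost while keeping the error guarantee under every distribution.

\subsection*{Limitations and future work}
With general signals, the convergence in Theorem~\ref{thm:exact}(b) is pointwise in $P$. Uniform bounds for restricted classes of forecasts would be a useful next step. The remainder in Theorem~\ref{thm:index} can dominate when the gap is large, and the rules have not been tuned or tested on LLMs. Forking a rollout, and treating reported token probabilities as exact, are outside the model. As in \cite{cite}, the certificate concerns the mode and not the correctness of the answer.

\appendix

\section{Related Works}

\subsection*{Certified self-consistency and mode estimation}
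The testing problem, the bet $1+\lambda Z_a$ and the argument through a single competing answer are taken from \cite{cite}; an earlier certificate is in \cite{mmc}. For unit lengths and a finite answer set, Theorem~\ref{thm:exact} reduces to results of \cite{shah,jain}. A stopping rule for the empirical leader on a countable set appears in \cite{mouzouni}. Huang et al.\ \cite{huang} study richer feedback at a cost of one call per trajectory. Wang \cite{jwang} bounds the token cost of a sequential reliability test through its number of queries and the mean cost of a query. These analyses do not optimize over unfinished rollouts. The pruning methods of \cite{hassid,deepconf} aim at accuracy and do not certify the mode of the unpruned distribution.

\subsection*{Randomized truncation}
Random truncation with inverse-probability weights is standard in simulation \cite{mcleish,rhee}, and square-root allocations appear in multilevel Monte Carlo \cite{giles}. For truncation independent of the path, the monotone allocation minimizing variance times cost is found in \cite{rhee,kahale}. This corresponds to Lemma~\ref{lem:index} on a chain. Universal deadlines for a different objective appear in \cite{luby}. The estimate $\widehat Z_a$ comes from the theory of censored data \cite{rr}, and related estimates are used for betting in \cite{ws}. The new point here is optimality among all valid certifiers, including those that use biased estimates or resume paused rollouts.

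\subsection*{Indices and sequential design}
The index is due to Gittins \cite{gittins}, and its running minimum is Weber's prevailing charge \cite{weber}. Running extrema of indices are known to solve monotone control problems \cite{bank}. Lemma~\ref{lem:index} is a discrete instance of that principle. The change of measure in Theorem~\ref{thm:exact}(a) follows \cite{chernoff,gk}, and the bets in part (b) are reverse information projections \cite{ghk}.

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:bet}}
Given $\omega$, the $t$-th term of $\widehat Z_a$ is present with probability $\pi(u_t)$. The conditional mean therefore telescopes to $Z_a$. With $w_{-1}=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t<D}w_t\bigl(f(u_{t+1})-f(u_t)\bigr)=\sum_{t<D}(w_t-w_{t-1})\bigl(f(u_D)-f(u_t)\bigr).
\end{equation}
For nonnegative nondecreasing weights, the absolute value is at most $2w_{D-1}$. Take $D=|O|$ and $w_t=1/\pi(u_t)$. Adding $f(\varnothing)$ changes the first term on the right to $f(u_D)$, so $|\widehat Z_a|\le2/\pi_{\min}$.

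Next take $D=\Lambda$ and $w_t=\ind\{U<\pi(u_t)\}/\pi(u_t)$. For $0\le t\le t'$, we have $\EE[w_tw_{t'}\mid\omega]=1/\pi(u_t)$. The increments of $w$ are thus conditionally orthogonal, with second moments $1/\pi(u_t)-1/\pi(u_{t-1})$. This gives \eqref{eq:mse}. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}
Let $c$ be the mean cost of one rollout in the stage. The second moment of its number of votes is $\EE\sqrt{\min\{\Lambda,m\}}=\sqrt m\,\psi(m)$. Since $\sqrt\ell\le\sum_{t=1}^\ell t^{-1/2}\le2\sqrt\ell$,
\[
\EE\|Y\|^2\le\sqrt m\,\psi(m)\le c\le2\sqrt m\,\psi(m).
\]
Costs lie in $[1,m]$, so the total cost $T_i$ of $i$ rollouts satisfies the Chernoff bounds
\[
\PP(T_i\ge bm)\le e^{-b+(e-1)ic/m},\qquad \PP(T_i<bm)\le e^{b-(1-1/e)ic/m}.
\]
Take $i=\lfloor bm/(4c)\rfloor$ and $i=\lceil4bm/c\rceil$, respectively. With probability at least $1-2e^{-b/2}$, we obtain $bm/(4c)\le n\le5bm/c$. This gives the lower bound on $n$.

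We use the following consequence of \cite[Theorem 3.4]{pinelis}. A Hilbert-space martingale started at zero, with increments of norm at most $H$ and total conditional variance at most $V$, reaches norm $z$ with probability at most $2\exp\{-z^2/(2V+2Hz/3)\}$. Apply it to the first $\lfloor5bm/c\rfloor$ centered terms, with $H=2\sqrt m$, $V=5bm$ and $z=4b\sqrt m$. The bound is at most $2e^{-b}$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}
For the square-root rule, let $Y$ be the vector of votes in $\ell_2(\cA\cup\{\bot\})$. Its mean has coordinates $\bar p_a=P(X=a,\Lambda\le m)$ and $\bar p_\bot=P(\Lambda>m)$. For distinct answers $a',a$, put $\theta_{a'a}=\bar p_{a'}-\bar p_a-\bar p_\bot$. Then
\begin{equation}\label{eq:theta}
p_{a'}-p_a-2\bar p_\bot\le\theta_{a'a}\le p_{a'}-p_a.
\end{equation}
By Proposition~\ref{prop:stage} and $4\sqrt3<7$, stage $j$ satisfies
\begin{equation}\label{eq:votes}
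|S(a')-S(a)-S(\bot)-n\theta_{a'a}|\le7b\sqrt m\qquad\text{for all }a'\ne a
\end{equation}
except with probability $4e^{-b/2}=\eps/(2j^2)$. On this event, any output is the unique mode. The failure probabilities sum to less than $\eps$.

For the learned rule, condition on the pilot. If the chosen target is not the unique mode, fix a competitor $a$ of at least equal probability. The product of the bets $B_a$ is a nonnegative supermartingale, so by Ville's inequality it reaches $2/\eps$ with probability at most $\eps/2$. Step (4) contributes at most $\eps/2$. The deadline rule is treated in Appendix~\ref{app:finite}. \qed

\section{Lower Bounds and the Square-Root Law}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}
Assume $\EE_P\tau<\infty$, and let $n(u)$ be the expected number of symbols generated from the prefix $u$. The expected number of rollouts that reach $uy$ is $n(u)P(y\mid u)$, and each is extended from $uy$ at most once. Hence $\rho(u)=n(u)/P(u)$, set to zero where $P(u)=0$, is an allocation with $c(\rho)=\EE_P\tau$.

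Fix $Q\in H_{0,r}$. By the chain rule, the divergence between the laws of the transcript up to step $\min\{\tau,t\}$ is at most $K_\rho(Q)$. Apply data processing to the event $\{\tau\le t,\ \widehat r=r\}$. Its $Q$-probability is at most $\eps$, and its $P$-probability increases to at least $1-\eps$. Therefore
\begin{equation}\label{eq:lower}
K_\rho(Q)\ge\kl(1-\eps,\eps)\qquad\text{for all }Q\in H_{0,r}.
\end{equation}
For a fixed target, the $P$-probability increases to one, and the right side becomes $L$. Since $\inf_QK_\rho(Q)\le\Gamma c(\rho)$, the bounds follow.

The square-root rule has finite expected cost, as shown next, so $\Gamma>0$. Let $\Delta_a$ be the point mass on the one-symbol rollout $a\ne r$. Then $Q=(P+\Delta_a)/2$ is null and $Q_\pi\ge P_\pi/2$. By \eqref{eq:chain}, $\Gamma\le\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}
(a) If $m\ge m_*$, then $\bar p_\bot\le\psi(m)\le\delta/250$, so \eqref{eq:theta} gives $\theta_{ra}\ge\delta/2$ for all $a\ne r$. On the event used in Appendix~\ref{app:valid},
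\[
n\theta_{ra}\ge\frac{b\sqrt m\,\delta}{16\psi(m)}>14b\sqrt m,
\]
and \eqref{eq:votes} forces a stop. Each such stage therefore fails to stop with probability at most $1/8$. A stage costs at most $(b+1)m$, which is $O(2^j(L+\log j))$ at stage $j$. Summing the resulting geometric series proves (a).

(b) Since $\psi(1)=1$, the integer $m=m(2\delta)-1$ is positive, and $\psi(m)>2\delta$. Let $Q$ keep the law of everything before the answer. Given length $\ell$, let it lower the mean of $Z$ from $\delta$ to $\delta-\eta_\ell$, where $\eta_\ell=\frac12\sqrt{\min\{\ell/m,1\}}$. Then $\EE_QZ=\delta-\psi(m)/2<0$, so $Q$ is null.

The new conditional mean lies in $[-1/2,1/2]$. Bounding the divergence of the answer by its $\chi^2$ divergence gives at most $\frac43\eta_\ell^2\le\ell/(3m)$. For every allocation,
\[
K_\rho(Q)\le\frac{\EE[\Lambda\rho(u_{\Lambda-1})]}{3m}
\le\frac{\EE\sum_{t<\Lambda}\rho(u_t)}{3m}=\frac{c(\rho)}{3m}.
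\]
Thus $1/\Gamma\ge3m\ge m(2\delta)$, and Theorem~\ref{thm:exact}(a) applies.

(c) Suppose that the cap is $\ell$ and $\EE_P\tau<\infty$. On the support of $P$, the allocation in \eqref{eq:lower} is $n(\varnothing)\ind\{|u|<\ell\}$. If $P(\Lambda>\ell)\ge\delta$, assigning the competing answer to all longer rollouts gives a null $Q$ with $K_\rho(Q)=0$, a contradiction. Hence $\ell\ge\ell_\delta$. Making the answer a fair coin gives $L/3\le K_\rho(Q)\le n(\varnothing)\delta^2$. Finally, $\EE_P\tau=n(\varnothing)\EE\min\{\Lambda,\ell\}$. \qed

\section{Power Analysis for the Learned Rule}

\begin{lemma}[Finite designs suffice]\label{lem:finite}
For every $\Gamma'\in(0,\Gamma)$, some design on a finite set of strings of positive probability has rate above $\Gamma'$.
\end{lemma}

\begin{proof}
Choose a pruning rule $\pi$ with $I:=\inf_{Q\in H_{0,r}}K_\pi(Q)>\Gamma'c(\pi)$, and let $\eta\in(0,1/4)$. Choose a finite prefix-closed set $F$ of strings of positive probability in which $r$ occurs. Take it so large that $\beta=P_\pi(O\notin F)$ satisfies $\beta\log(1/\eta)\le\eta$ and $\beta\log(1/\beta)\le\eta$. A bar will denote the law obtained by merging all outcomes outside $F$.

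If $q_r\le q_a$, then $Q'=(1-2\eta)Q+\eta P+\eta\Delta_a$ is null. By \eqref{eq:chain},
\[
I\le\KL(P_\pi\|Q'_\pi)
\le\sum_{o\in F}P_\pi(o)\log\frac{P_\pi(o)}{Q_\pi(o)}+\log\frac1{1-2\eta}+\beta\log\frac1\eta
\le\KL(\bar P_\pi\|\bar Q_\pi)+6\eta.
\]
The closure of $\{\bar Q_\pi:q_r\le q_a\}$ is compact and convex. Let $Q^a$ minimize $\KL(\bar P_\pi\|\cdot)$ on it; the minimum is at most $\log2$. Put $B_a=\bar P_\pi/Q^a$, with value zero where $\bar P_\pi$ vanishes. Differentiating along segments from $Q^a$ shows that $B_a$ is a bet, and $\EE\log B_a\ge I-6\eta$. The convex sets coincide for all $a$ that do not occur in $F$, so these answers can share one bet.

Replace $B_a$ by $(1-\eta)B_a+\eta$, which is positive and loses at most $2\eta$. Replace $\pi$ by $\pi\ind_F$, which changes no merged law and does not increase the cost. For small $\eta$, the resulting rate is at least $(I-8\eta)/c(\pi)>\Gamma'$.
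\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function of $n$ samples has uniform error above $z$ with probability at most $2e^{-2nz^2}$. Apply it to an enumeration of the strings of each length up to $k$. Except with probability $2ke^{-k^2/2}$, all pilot frequencies are within $k^{-4}$ of their means. Work on this event.

We have $|F|\le k^2+1$. For a design with bets in $[1/k,k]$, each $\EE\log B_a$ is affine in $(P(o))_{o\in F}$, with coefficients of size at most $2\log k$. The cost is at least one and is linear with coefficients at most one. All empirical rates therefore have error $O(k^{-2}\log k)$.

Any design from Lemma~\ref{lem:finite} is eligible once $k$ is large. The chosen design thus has rate at least $\Gamma-o(1)$, uniformly on our event. In particular, $g=\min_a\EE\log B_a\ge\Gamma/2$ for large $L$.

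Let $n'=\lceil(L+L^{3/4})/g\rceil=O(L)$. The first $n'$ rollouts cost $n'c(\pi)\le(1+o(1))L/\Gamma$ in expectation. There are at most $k^2+1$ distinct bets. By Hoeffding's inequality, the probability that some product is below $2/\eps$ after $n'$ rollouts is at most
\[
(k^2+1)\exp\Bigl\{-\frac{(L^{3/4}-\log2)^2}{2n'\log^2k}\Bigr\}.
\]
Both failure probabilities vanish faster than any power of $L$. After a failure, the expected cost is at most $kL^2+O(L)$ by Theorem~\ref{thm:sqrt}(a). The pilot costs at most $k^{11}=o(L)$. Together with part (a), this proves the limit.
\end{proof}

\section{Proof of the Index Formula}

In this section $\EE\Lambda=\sum_uP(u)<\infty$, sums run over prefixes of positive probability, and $0/0=0$. Put $V_a(\rho)=\sum_uP(u)v_a(u)/\rho(u)$.

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:index}
For a reward $R$, we have $\sum PR=\sum P\gamma$ and $\sum PR/\sqrt\gamma=G(R)$. Every allocation with $\sum PR/\rho<\infty$ satisfies
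\[
G(R)^2\le c(\rho)\sum_uP(u)R(u)/\rho(u).
\]
\end{lemma}

\begin{proof}
Partition the tree into blocks, namely the maximal connected sets on which $\gamma$ is constant. Consider a block $T_0$ with root $u$ and value $g$. Then $\iota(u)=g$, and a child $w$ of a member belongs to $T_0$ exactly when $\iota(w)\ge g$. By the definition of $\iota(u)$,
\begin{equation}\label{eq:block}
\sum_{w\in T}P(w)(R(w)-g)\le0
\end{equation}
for every finite subtree $T$ rooted at $u$. By passing to the limit, this also holds for infinite subtrees.

We claim that equality holds for $T=T_0$. Let $W(w)$ be the supremum of the sum in \eqref{eq:block} over finite subtrees rooted at $w$. Their total masses lie between $P(w)$ and $\EE\Lambda$, so $W(w)$ has the sign of $\iota(w)-g$. In particular, $W(u)=0$. Also,
\[
W(w)=P(w)(R(w)-g)+\sum_{y\in\cY}\max\{W(wy),0\}.
\]
Iterating from $u$ down to depth $t$ gives
\[
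0=\sum_{w\in T_0,\ |w|<t}P(w)(R(w)-g)+\sum_{w\in T_0,\ |w|=t}W(w).
\]
The last sum lies between $0$ and $\sum_{|w|\ge t}P(w)R(w)$, which tends to zero. This proves the claim. Summing over blocks gives both identities.

For $z>0$, the set $\{w\in T_0:1/\rho(w)\le z\}$ is empty or a subtree rooted at $u$. By \eqref{eq:block} and the claim, the sum of $P(R-g)$ over its complement in $T_0$ is nonnegative. Integrating in $z$ and summing over blocks gives $\sum PR/\rho\ge\sum P\gamma/\rho$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:dual}
The minimum of $c(\rho)$ over allocations with $V_a(\rho)\le\delta_a^2$ for all $a\ne r$ exists and equals $\sG^2$.
\end{lemma}

\begin{proof}
Write $R_\alpha=\sum_a\alpha_av_a/\delta_a^2$. A feasible $\rho$ has $\sum PR_\alpha/\rho\le1$, so $c(\rho)\ge\sG^2$ by Lemma~\ref{lem:index}.

For the converse, keep finitely many constraints and restrict to allocations bounded away from zero. This is a convex program with finite-valued functions, and a large constant allocation is strictly feasible. By Lagrange duality, its value is
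\[
\inf_\rho\Bigl\{c(\rho)+\mu\Bigl(\sum PR_\alpha/\rho-1\Bigr)\Bigr\}
\]
for some $\mu\ge0$ and some $\alpha$. Substitute $\rho=\sqrt{\mu\gamma}+\eta$, with $\gamma$ computed from $R_\alpha$, and let $\eta\downarrow0$. The value is at most $2\sqrt\mu\,G(R_\alpha)-\mu\le\sG^2$.

Now let the finite sets of constraints exhaust $\cA\setminus\{r\}$, and choose feasible allocations of cost at most $\sG^2+o(1)$. They are uniformly bounded, since $\rho\le\rho(\varnothing)\le c(\rho)$. A subsequence converges pointwise. By Fatou's lemma, its limit satisfies all constraints and has cost at most $\sG^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}
Put $h=\EE\Lambda/\delta$. We use the elementary bound
\begin{equation}\label{eq:opt}
\inf_{0<y<1}\frac{A+A'/y}{1-y}=\bigl(\sqrt{A+A'}+\sqrt{A'}\bigr)^2\le\bigl(\sqrt A+2\sqrt{A'}\bigr)^2,\qquad A,A'\ge0.
\end{equation}

\emph{Step 1: a pruning rule and its bets.} Let $\rho^*$ attain the minimum in Lemma~\ref{lem:dual}. For $x\in(0,1/3)$, set
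\[
\rho=2\rho^*+\frac4{x\delta},\qquad \rho_0=\rho(\varnothing),\qquad \pi=\rho/\rho_0.
\]
Use the forecast $f=M_a$, extended by zero to prefixes of probability zero and equal to $Z_a$ on $\Omega$. Then $\EE\widehat Z_a=\delta_a$, and orthogonality gives $\Var(\widehat Z_a)=\rho_0V_a(\rho)\le\rho_0\delta_a^2/2$.

Let $\xi_a=2\widehat Z_a/(\rho_0\delta_a)$. By Proposition~\ref{prop:bet}, $|\xi_a|\le x$ and $1+\xi_a$ is a bet. Moreover,
\[
\rho_0\EE\xi_a=2,\qquad \rho_0\EE\xi_a^2\le2+4/\rho_0\le2+x.
\]
Since $\log(1+\xi)\ge\xi-(\frac12+x)\xi^2$ for $|\xi|\le x$, we obtain $\rho_0\EE\log(1+\xi_a)\ge1-3x$.

If $q_r\le q_a$, Jensen's inequality gives $\KL(P_\pi\|Q_\pi)\ge\EE_{P_\pi}\log(1+\xi_a)$. Hence $K_\rho(Q)\ge1-3x$ for every null $Q$, and
\[
\frac1\Gamma\le\frac{2\sG^2+4h/x}{1-3x}.
\]
By \eqref{eq:opt}, $\Gamma^{-1/2}\le\sqrt2\,\sG+2\sqrt{12h}$.

\emph{Step 2: a hard null distribution for each allocation.} Take any allocation $\rho'$ with $K_{\rho'}(Q)\ge1$ for all null $Q$. For $x\in(0,1/2)$, the allocation $\rho=\rho'+4/(x\delta)$ has the same property. We claim that
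\begin{equation}\label{eq:claim}
V_a(\rho)\le\frac{\delta_a^2}{2(1-x)^2}\qquad\text{for all }a\ne r.
\end{equation}
Write $V=V_a(\rho)$. We may assume that $V\ge\delta_a^2/2$. Put $\lambda=\delta_a/V\le2/\delta_a$ and define the martingale
\[
N(u_t)=\sum_{i<t}\frac{M_a(u_{i+1})-M_a(u_i)}{\rho(u_i)}.
\]
The weights $1/\rho$ are nondecreasing along each rollout. Thus \eqref{eq:abel} gives $|N|\le x\delta/2$ and $|\lambda N|\le x$, however long the rollout is.

It follows that $Q(\omega)=(1-\lambda N(\omega))P(\omega)$ is a probability distribution, with $Q(u)=(1-\lambda N(u))P(u)$ for every prefix. Orthogonality gives $\EE_P[NZ_a]=V$. Therefore $\EE_QZ_a=\delta_a-\lambda V=0$, and $Q$ is null.

Let $\varphi(z)=-\log(1-z)$. Taylor's formula, whose linear term has conditional mean zero, gives
\[
\KL\bigl(P(\cdot\mid u)\|Q(\cdot\mid u)\bigr)
=\sum_yP(y\mid u)\bigl\{\varphi(\lambda N(uy))-\varphi(\lambda N(u))\bigr\}
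\le\frac{\lambda^2v_a(u)}{2(1-x)^2\rho(u)^2}.
\]
Hence $1\le K_\rho(Q)\le\delta_a^2/(2(1-x)^2V)$, which is \eqref{eq:claim}.

So $\rho/(2(1-x)^2)$ is feasible in Lemma~\ref{lem:dual}. The infimum of $c(\rho')$ is $1/\Gamma$, and therefore
\[
2\sG^2\le\frac{1/\Gamma+4h/x}{1-2x}.
\]
By \eqref{eq:opt}, $\sqrt2\,\sG\le\Gamma^{-1/2}+2\sqrt{8h}$. Both remainders are below $7\sqrt h$. \qed

\section{The Deadline Rule and the Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Identify prefixes with $t=0,1,\dots$, so that $P(t)=P(\Lambda>t)$. For a positive allocation, put $d_t=1/\rho_t-1/\rho_{t-1}$, with $1/\rho_{-1}=0$. For $f\in[-1,1]$, let $\cE_a(t,f)=\EE[(Z_a-f)^2\ind\{\Lambda>t\}]$. Orthogonality gives $\sum_{i\ge t}P(i)v_a(i)=\cE_a(t,M_a(t))\le P(t)$, and hence
\begin{equation}\label{eq:Vd}
V_a(\rho)=\sum_td_t\,\cE_a(t,M_a(t))\le\EE[1/\rho_{\Lambda-1}].
\end{equation}
Taking $\rho_t=s\delta^{-2}(t+1)^{-1/2}$ in Lemma~\ref{lem:dual} shows that $\sG^2\le2s^2/\delta^2$.

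\subsection{The rule}
Fix a small $x\in(0,1/10)$. Stage $j=1,2,\dots$ has three steps.

\emph{Estimate.} Run a voting stage with $m=2^{j-1}$ and $b=2\log(6Lm^3/x)$. Estimate each of $P(\Lambda>t,X=a)$ and $P(\Lambda>t)$ by the votes of the corresponding finished rollouts, divided by $n$ and clipped to $[0,1]$. The estimates at $t=0$ give a leader $\widehat r$, gaps $\hd_a$, and their minimum $\hd$. Since $\cE_a(t,f)$ is linear in these probabilities, we also obtain estimates $\widehat\cE_a(t,f)$ for the target $\widehat r$. Put $\eta=(S(\bot)+8b\sqrt m)/n$. If $\hd<\eta/x$, go to the next stage.

\emph{Optimize.} Let $\rho_{\min}=4/(x\hd)$. Consider forecasts $f^a_t\in[-1,1]$ and allocations with $\rho_0\le8/(x\hd^2)$ and $\rho_t=\rho_{\min}$ for $t\ge m$. Minimize $\sum_t(\widehat P(t)+\eta)(\rho_t-\rho_{\min})$ subject to
\[
\sum_td_t\,\widehat\cE_a(t,f^a_t)\le(\tfrac12+4x)\hd_a^2\qquad\text{for all }a\ne\widehat r.
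\]
Unobserved answers share one forecast on prefixes, and forecasts beyond $m$ are zero, so the program is finite. If it is infeasible, go to the next stage.

\emph{Bet.} Let $L_j=\log(2j^2/\eps)$. Run
\[
n'=\bigl\lceil(1+\sqrt x)\rho_0\{L_j+x^{-1}\log(4bm/x)\}\bigr\rceil
\]
rollouts with $\pi=\rho/\rho_0$ and bets $1+\xi_a$, where $\xi_a=2\widehat Z_a/(\rho_0\hd_a)$. Output $\widehat r$ if every product is at least $e^{L_j}$. Otherwise go to the next stage.

By Proposition~\ref{prop:bet}, $|\xi_a|\le x$ and these are valid bets whatever the estimates are. Stage $j$ thus errs with probability at most $\eps/(2j^2)$, which completes the proof of Theorem~\ref{thm:valid}.

\subsection{Proof of Theorem~\ref{thm:finite}}
\emph{Step 1: the estimates.} Apply Proposition~\ref{prop:stage} for each $t<m$ to the vector of votes of finished rollouts longer than $t$, including the coordinate $\bot$ when $t=0$. Apply it also to the total votes of those finished rollouts. Call the stage \emph{good} if all these bounds and the bound on $n$ hold. This fails with probability at most $6me^{-b/2}=x/(Lm^2)$.

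In a good stage, every estimated probability has error at most $4b\sqrt m/n+P(m)\le\eta$, and $\eta\le100\psi(m)$. Consequently $|\widehat\cE_a-\cE_a|\le5\eta$. If $\hd\ge\eta/x$, then $\widehat r=r$, $|\hd_a-\delta_a|\le2x\hd$, and $P(m)<\delta$. Assume this situation in Steps 2 and 3.

\emph{Step 2: the chosen allocation.} With $\rho^*$ from Lemma~\ref{lem:dual}, consider
\[
\rho^\circ_t=\rho_{\min}+\min\{2\rho^*_t,\ 4/(x\hd^2)\}\,\ind\{P(t)\ge\delta\}.
\]
The prefixes with $P(t)<\delta$ resolve total variance at most $\delta$, so
\[
V_a(\rho^\circ)\le\frac{\delta_a^2}2+\frac{x\hd^2}4+\frac{x\hd\delta}4\le(\tfrac12+3x)\hd_a^2.
\]
For every allocation in the program, $\sum_td_t=x\hd/4$. Estimation therefore changes each constraint by at most $x\hd^2$. By \eqref{eq:Vd}, $\rho^\circ$ is feasible. (The unobserved answers have identical constraints, so they can all use the forecast of any one of them.)

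The objective at $\rho^\circ$ is at most $(1+2\eta/\delta)2\sG^2$. At any $\rho$, it is at least $c(\rho)-\rho_{\min}\EE\Lambda$. With $h=\EE\Lambda/\delta$, the chosen solution thus satisfies
\begin{equation}\label{eq:chosen}
c(\rho)\le(1+Cx)2\sG^2+Ch/x,\qquad \sum_td_t\,\cE_a(t,f^a_t)\le(\tfrac12+5x)\hd_a^2.
\end{equation}

\emph{Step 3: the bets succeed.} By \eqref{eq:mse} and \eqref{eq:chosen}, $\rho_0\EE\xi_a\ge2-Cx$ and $\rho_0\EE\xi_a^2\le2+Cx$. Taylor's formula and $|\xi_a|\le x$ give
\begin{equation}\label{eq:negative}
\EE(1+\xi_a)^{-x}\le1-x\EE\xi_a+\tfrac x2(1+Cx)\EE\xi_a^2\le\exp\{-x(1-Cx)/\rho_0\}.
\end{equation}
For small $x$, Markov's inequality shows that the product of $n'$ such bets is below $e^{L_j}$ with probability at most $x/(4bm)$.

At most $2bm$ answers were observed in the voting stage. Every other answer has probability at most $\eta$. Partition these into at most $1+1/\eta$ groups of probability at most $2\eta$. Treating a group as one competitor lowers the terminal value of $Z_a$, so the group's bet is at most the bet of each member. Its estimated probabilities are zero and have error at most $2\eta$, so \eqref{eq:negative} holds for it with a larger $C$.

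Since $n\le2bm$, we always have $\eta\ge4/\sqrt m$. There are therefore at most $4bm$ observed answers and groups. By a union bound, the rule stops with conditional probability at least $1-x$.

\emph{Step 4: expected cost.} Let $J$ be the last stage and $m_1=(1000s/(x\delta))^2$. A good stage with $m\ge m_1$ has $\eta\le x\delta/10$ and reaches the betting step. Each stage with $m\ge m_1$ thus stops with probability at least $1-2x>4/5$. It follows that $\EE J\le C\log m_1$, and that the voting stages cost at most $C_xm_1\log(Lm_1)$ in expectation.

Whenever betting occurs, $\rho_0\le8x/\eta^2\le m$, so its conditional expected cost is at most $C_xm(L+j)\EE\Lambda$. Multiplying by $x/(Lm^2)$ and summing over $j$ bounds the contribution of stages that are not good by $C_x\EE\Lambda$.

By Step 3, the probability of betting in a good stage $j$ is at most $\PP(J=j)/(1-x)$. By \eqref{eq:chosen}, these betting steps together cost at most
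\[
\frac1{1-x}\bigl\{(1+Cx)2\sG^2+Ch/x\bigr\}\bigl\{(1+\sqrt x)L+C_x(\EE J+\log L)\bigr\}.
\]
In the term proportional to $L$, use $2\sG^2\le(1+x)/\Gamma+Ch/x$, which follows from Theorem~\ref{thm:index}. In the other terms, use $\sG^2\le2s^2/\delta^2$. Choosing $x$ small in terms of $\kappa$ proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{bank} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32, 2004.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{mmc} P. Cordero-Encinar and A. B. Duncan. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv:2510.17472, 2025.
\bibitem{deepconf} Y. Fu, X. Wang, Y. Tian and J. Zhao. Deep think with confidence. arXiv:2508.15260, 2025.
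\bibitem{gk} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{gittins} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. R. Stat. Soc. B} 41, 1979.
\bibitem{ghk} P. Gr\"unwald, R. de Heide and W. M. Koolen. Safe testing. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{hassid} M. Hassid, G. Synnaeve, Y. Adi and R. Schwartz. Don't overthink it. Preferring shorter thinking chains for improved LLM reasoning. arXiv:2505.17813, 2025.
\bibitem{huang} J. Huang, Y. Zhang, W. Ma, W. Zhou and Z. Zhou. Adaptive self-consistency: From black-box sampling to distribution-valued feedback. arXiv:2609.38931, 2026.
\bibitem{jain} S. A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. \emph{AISTATS}, 2022.
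\bibitem{kahale} N. Kahal\'e. Randomized dimension reduction for Monte Carlo simulations. \emph{Management Sci.} 66, 2020.
\bibitem{luby} M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.} 47, 1993.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{mcleish} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 2011.
\bibitem{mouzouni} C. Mouzouni. Black-box reliability certification for AI agents via self-consistency sampling and conformal calibration. arXiv:2602.21368, 2026.
\bibitem{cite} H. Ota, N. Iwase, Y. Ichihara, J. Komiyama and M. Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
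\bibitem{rhee} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{rr} J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, Birkh\"auser, 1992.
\bibitem{shah} D. Shah, T. Choudhury, N. Karamchandani and A. Gopalan. Sequential mode estimation with oracle queries. \emph{AAAI}, 2020.
\bibitem{jwang} J. Wang. Token complexity of certifying stochastic-oracle reliability. arXiv:2606.24074, 2026.
\bibitem{wang} X. Wang et al. Self-consistency improves chain of thought reasoning in language models. \emph{ICLR}, 2023.
\bibitem{ws} I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.} 1, 2024.
\bibitem{weber} R. Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2, 1992.
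\end{thebibliography}

\end{document}
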